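\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cNN}{\mathcal{N}\hspace*{-0.035cm}\mathcal{N}}
\newcommand{\Learn}{\mathbf{Learn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eff}{\mathrm{eff}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Optimality of Sparsely Connected\\ Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

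\begin{abstract}
We give a short, self-contained proof of the theorem of B\"olcskei, Grohs, Kutyniok, and Petersen that neural networks inherit the optimal approximation rates of affine systems, with logarithmically many bits per weight. We round the expansion coefficients before the network is built. All weights then come from a list of polynomial length, so the memory bound needs no perturbation estimate for networks, no regularity of the activation function, and no growth condition. We also prove the matching lower bound and show that the weights can be placed on a uniform grid. For this we write all networks, whatever their architecture, as iterates of the same two maps on a sequence space. This removes the usual layer-by-layer error estimates. Finally, we show by example that the polynomial bound on the size of the weights depends on a counting property of affine systems that the original paper uses without proof.
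\end{abstract}

\noindent{\bf Keywords.} Neural networks, sparse connectivity, affine systems, quantization, metric entropy

\noindent{\bf AMS subject classification.} 41A25, 41A46, 42C40, 68T07, 94A34

\section{Introduction}

Neural networks have been known to be universal approximators since the work of Cybenko \cite{Cyb} and Hornik \cite{Hor}. Universality does not tell us how many connections a given accuracy requires, or how much memory the resulting network occupies. B\"olcskei, Grohs, Kutyniok, and Petersen \cite{BGKP} answered both questions in the rate-distortion framework of Donoho \cite{Don}. Their central result \cite[Theorem 5.13]{BGKP} concerns affine systems, such as wavelets and shearlets, whose generator can be approximated by networks of fixed size. It says that networks with quantized weights attain the optimal rate on every function class on which such a system does. A lower bound \cite[Theorem 3.4]{BGKP} shows that networks cannot do better.

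Our aim is a simpler proof of these two theorems. No result from \cite{BGKP} or from the later literature is used in it.

\subsection{Deep Neural Networks}

Throughout, $\Omega\subset\R^d$ is bounded and measurable, $\|\cdot\|$ is the norm of $L^2(\Omega)$, and $\cC\subset L^2(\Omega)$ is a function class. The largest modulus of an entry of a vector or matrix is written $\|\cdot\|_\infty$. The activation function $\rho:\R\to\R$ acts on vectors entry by entry.

\begin{definition}
A \emph{network} with $L\ge2$ layers is a list of affine maps $W_\ell(x)=P_\ell x+p_\ell$, $1\le\ell\le L$, which realizes the function
\[
\Phi=W_L\circ\rho\circ W_{L-1}\circ\dots\circ\rho\circ W_1:\R^d\to\R .
\]
Its \emph{weights} are the entries of the $P_\ell$ (edge weights) and of the $p_\ell$ (node weights). Its \emph{edges} correspond to the nonzero entries of the $P_\ell$, and $\cM(\Phi)$ is their number.
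\end{definition}

We write $\cNN_{L,M}$ for the networks with $L$ layers and at most $M$ edges. For a polynomial $\pi$, the subset $\cNN^\pi_{L,M}$ consists of those whose weights have modulus at most $\pi(M)$. A hidden node that meets no edge has no effect, so we give it weight $0$ and ignore it. Thus
\begin{equation}\label{eq:size}
\text{a network with $M$ edges has at most $2M$ hidden nodes and $3M+1$ nonzero weights.}
\end{equation}

\subsection{Approximation Rates}

We say that sets of functions $\Sigma_M$, $M\in\N$, \emph{attain the rate} $\gamma>0$ on $\cC$ if
\[
\sup_{f\in\cC}\,\inf_{u\in\Sigma_M}\|f-u\|\in\cO(M^{-\gamma}),\qquad M\to\infty .
\]
For a system $\cD=(\varphi_i)_{i\in\N}\subset L^2(\Omega)$, let $\gamma^*(\cC,\cD)$ be the supremum of the rates attained by the sums $\sum_{i\in I}c_i\varphi_i$ with $\#I=M$. Let $\gamma^*_{\cNN}(\cC,\rho)$ be the supremum of the rates attained by $\bigcup_L\cNN_{L,M}$. An empty supremum is $0$.

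\subsection{Previous Work}

The proof of the central result in \cite{BGKP} passes through two notions of representability, two invariance results (Propositions 5.7 and 5.8), a representability theorem (Theorem 5.12), and two transfer theorems (Theorems 4.2 and 4.3). It obtains the memory bound by rounding every weight of the finished network and following the error through the layers (Lemma 3.7). The lower bound combines this lemma with a five-step encoder for networks (Proposition 3.6). Elbr\"achter, Perekrestenko, Grohs, and B\"olcskei \cite{EPGB} follow the same plan for ReLU networks of growing depth.

The shortest route to such lower bounds that we know of is through covering numbers. One bounds the Lipschitz constant of the map from weights to functions and then counts sparse grid points. See Anthony and Bartlett \cite[Theorem 14.5]{AB}, Schmidt-Hieber \cite[Lemma 5]{SH}, Grohs and Voigtlaender \cite{GV}, Petrova and Wojtaszczyk \cite{PW}, and Petersen and Zech \cite[Section 13.1]{PZ}. Closest to our setting is the work of Gonon, Brisebarre, Gribonval, and Riccietti \cite{GBGR}. In this approach the Lipschitz constant is computed for each architecture by estimates across the layers.

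Several ideas used below are not new. Replacing each element of a system by a small network goes back at least to Shaham, Cloninger, and Coifman \cite{SCC}, and we do it as in \cite{BGKP}, from which we also take the index estimate \eqref{eq:index}. Rounding expansion coefficients is Donoho's device \cite{Don}. General coding schemes for weights are due to Petersen and Voigtlaender \cite{PV}. G\"uhring and Raslan \cite{GR} use them for Sobolev balls, where only the weights that depend on the target function need rounding. Our count of sparse matrices is a version of the standard covering argument.

\subsection{Contributions}

\begin{itemize}
\item {\em Memory bound without perturbing a network.} Each weight of our approximating network depends on one index and one rounded coefficient. Counting these pairs gives the memory bound. The proof of the central result thereby needs no auxiliary lemma. It also covers arbitrary $\rho$, as the statement in \cite{BGKP} does, whereas the proof given there requires regularity of $\rho$.

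\item {\em Lower bound without an error recursion.} We store a network in a single sparse matrix. For fixed depth, the output is one fixed function of this matrix and the input, the same for all architectures. It then suffices to know that polynomial growth of local Lipschitz constants survives composition. This treats both classes of activation functions in \cite[Theorem 3.4]{BGKP} at once. It does not give the explicit dependence on the depth found in \cite{EPGB,GBGR}, which these theorems do not need.

\item {\em The role of the hypotheses.} Growth conditions enter only in bounding the size of the weights. One of them is presented in \cite{BGKP} as a property of all affine systems. We show that it can fail, and that the size bound can fail with it.
\end{itemize}

\subsection{Outline of the Paper}

Section \ref{sec:eff} contains the remaining definitions. The lower bound is proved in Section \ref{sec:lower} and the central result in Section \ref{sec:affine}. Section \ref{sec:count}, which the proofs do not depend on, contains the example.

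\section{Effective Rates and Memory Requirements}\label{sec:eff}

The following quantities are those of \cite[Sections 2 and 3]{BGKP}.

\begin{definition}
The \emph{effective rate} $\gamma^{*,\eff}(\cC,\cD)$ is the supremum of the rates attained, for some polynomial $\pi$ and some $B>0$, by the sums
\begin{equation}\label{eq:effsum}
\sum_{i\in I}c_i\varphi_i,\qquad I\subset\{1,\dots,\pi(M)\},\quad \#I=M,\quad |c_i|\le B.
\end{equation}
The \emph{effective rate} $\gamma^{*,\eff}_{\cNN}(\cC,\rho)$ is the supremum of the rates attained by $\cNN^\pi_{L,M}$ for some $L$ and $\pi$.
\end{definition}

\begin{definition}
The \emph{minimax code length} $H(\eps,\cC)$ is the least $n\in\N$ such that $2^n$ closed $\eps$-balls of $L^2(\Omega)$ cover $\cC$. The \emph{optimal exponent} is
\[
\gamma^*(\cC):=\sup\{\gamma>0:\ H(\eps,\cC)\in\cO(\eps^{-1/\gamma}),\ \eps\to0\}.
\]
We say that $\cD$ \emph{represents $\cC$ optimally} if $\gamma^{*,\eff}(\cC,\cD)=\gamma^*(\cC)$.
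\end{definition}

A weight can be stored in $\lceil c\log_2(\eps^{-1})\rceil$ bits if it belongs to a list of at most $\eps^{-c}$ numbers that does not depend on the function being approximated. We give a name to the maps that appear in the theorems.

\begin{definition}\label{def:learn}
A \emph{learning map of rate $\gamma$} for $\cC$ assigns a network $\Learn(\eps,f)$ to each $\eps\in(0,1/2)$ and $f\in L^2(\Omega)$ such that
\[
\sup_{f\in\cC}\|f-\Learn(\eps,f)\|\le\eps,\qquad \sup_{f\in\cC}\cM(\Learn(\eps,f))\in\cO(\eps^{-1/\gamma}),\quad\eps\to0,
\]
and such that the weights of all the networks $\Learn(\eps,f)$, $f\in\cC$, lie in one set $\bA_\eps\ni0$ with $\#\bA_\eps\le\eps^{-c}$, where $c$ is a constant. The map has \emph{grid weights} if $\bA_\eps=\eps^m\Z\cap[-\eps^{-m},\eps^{-m}]$ for a fixed $m\in\N$.
\end{definition}

Since $\eps^{-1}>2$, a quantity bounded by a polynomial in $\eps^{-1}$ is bounded by a fixed power of $\eps^{-1}$. We use this without further mention.

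\section{The Fundamental Bound on the Effective $M$-Edge Rate}\label{sec:lower}

Call a map $F$ between normed spaces \emph{tame} if there is a polynomial $q$ such that, for every $K>0$, $F$ is $q(K)$-Lipschitz on the ball of radius $K$ about $0$. On that ball $F$ is bounded by the norm of $F(0)$ plus $Kq(K)$, so \emph{compositions of tame maps are tame}. Bounded linear and bilinear maps are tame, and so are sums of tame maps.

In \cite[Theorem 3.4]{BGKP}, $\rho$ is either Lipschitz or differentiable with polynomially bounded derivative. In both cases it is tame, so the following statement contains that theorem.

\begin{theorem}\label{thm:lower}
If $\rho$ is tame, then $\gamma^{*,\eff}_{\cNN}(\cC,\rho)\le\gamma^*(\cC)$.
\end{theorem}

For the proof we store a network in one matrix. Give the input nodes the labels $1,\dots,d$, the output node the label $d+1$, and the hidden nodes the labels $d+2,d+3,\dots$ in any order. Let $\theta_{vu}$ be the weight of the edge from $u$ to $v$, let $\theta_{v0}$ be the weight of the node $v$, and set all other entries to $0$. We regard this \emph{weight matrix} $\theta$ as an element of $\ell^1:=\ell^1(\N\times\N_0)$. It records the weighted acyclic graph of the network, and therefore determines the function $\Phi$.

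\begin{proposition}\label{prop:count}
Let $\rho$ be arbitrary. If $\cC$ has a learning map of rate $\gamma$, with networks of any depths, then $\gamma\le\gamma^*(\cC)$.
\end{proposition}

\begin{proof}
Let $M\in\cO(\eps^{-1/\gamma})$ bound the number of edges. By \eqref{eq:size}, the weight matrix of $\Learn(\eps,f)$, $f\in\cC$, is specified by $3M+1$ triples $(v,u,\theta_{vu})$ with $0\le u,v\le 2M+d+1$ and $\theta_{vu}\in\bA_\eps$. These networks hence realize at most $\big((2M+d+2)^2\eps^{-c}\big)^{3M+1}$ functions, and the $\eps$-balls about them cover $\cC$. So $H(\eps,\cC)\in\cO(\eps^{-1/\gamma}\log\eps^{-1})$, which gives $\gamma^*(\cC)\ge\gamma$.
\end{proof}

To pass from bounded weights to grid weights, we use one map for all architectures.

\begin{lemma}\label{lem:tame}
Let $\rho$ be tame and $L\ge2$. There is a tame map $F_L:\ell^1\times\R^d\to\R$ such that $\Phi(x)=F_L(\theta,x)$ for every network $\Phi$ with $L$ layers and weight matrix $\theta$.
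\end{lemma}

\begin{proof}
On $\ell^1\times\ell^\infty(\N)$ consider the two maps
\[
U(\theta,z):=\Big(\theta,\ \big(\theta_{v0}+\textstyle\sum_{u\ge1}\theta_{vu}z_u\big)_{v\in\N}\Big),\qquad V(\theta,z):=(\theta,\rho(z)).
\]
The map $U$ is tame as the sum of a bounded linear and a bounded bilinear map, and $V$ is tame because $\rho$ is. Start from $z=(x,0,0,\dots)$ and apply $U,V,U,\dots$ in turn. The nodes of a layer read only the preceding layer, so after the $k$-th application of $U$ the coordinates belonging to layer $k$ hold $W_k\circ\rho\circ\dots\circ\rho\circ W_1(x)$. Let $F_L(\theta,x)$ be the coordinate $z_{d+1}$ after the $L$-th application of $U$.
\end{proof}

\begin{proposition}\label{prop:grid}
If $\rho$ is tame and $\cNN^\pi_{L,M}$ attains the rate $\gamma$ on $\cC$, then $\cC$ has a learning map of rate $\gamma$ with $L$ layers and grid weights.
\end{proposition}

\begin{proof}
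Put $M=\lceil C\eps^{-1/\gamma}\rceil$, with the constant $C$ so large that each $f\in\cC$ is within $\eps/2$ of some $\Phi\in\cNN^\pi_{L,M}$. Round its weight matrix $\theta$ toward zero to a matrix $\tilde\theta$ with entries in $\eps^m\Z$, and call the resulting network $\Learn(\eps,f)$. No edge is created, and by \eqref{eq:size}
\[
\|\tilde\theta\|_{\ell^1}\le\|\theta\|_{\ell^1}\le(3M+1)\pi(M),\qquad \|\theta-\tilde\theta\|_{\ell^1}\le(3M+1)\eps^m .
\]
As $F_L$ is tame and $\Omega$ is bounded, $\|\Phi-\Learn(\eps,f)\|\le\eps^{m-n}$ with $n$ independent of $m$, $\eps$, and $f$. Choose $m\ge n+1$ so large that $\pi(M)\le\eps^{-m}$ for all $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Proposition \ref{prop:grid}, every rate attained by some $\cNN^\pi_{L,M}$ is the rate of a learning map. By Proposition \ref{prop:count}, it is at most $\gamma^*(\cC)$.
\end{proof}

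\section{From Affine Systems to Neural Networks}\label{sec:affine}

\subsection{Affine Systems}

We recall the setting of \cite[Section 5.3]{BGKP}, leaving out a condition on the eigenvalues of the matrices $A_j$ that we do not need.

\begin{definition}
Let $g\in L^2(\R^d)$ have compact support, let $\delta>0$, and let $A_j\in\R^{d\times d}$, $j\in\N$, be invertible. Given $c^s_k\in\R$ and $d_k\in\R^d$, put $g_s=\sum_{k=1}^rc_k^s\,g(\cdot-d_k)$ for $s=1,\dots,S$. Let $\cD_j$ be the finite family of those functions
\[
g_s^{j,b}:=|\det A_j|^{1/2}g_s(A_j\cdot-\,\delta b)\big|_\Omega,\qquad 1\le s\le S,\quad b\in\Z^d,
\]
that are nonzero. The \emph{affine system} $\cD=(\varphi_i)_{i\in\N}$ with \emph{generator} $g$ lists $\cD_1,\cD_2,\dots$ in this order.
\end{definition}

To bound the size of the weights, \cite{BGKP} uses two inequalities, with constants $a,\kappa>0$:
\begin{align}
\textstyle\sum_{k<j}|\det A_k|&\ge\kappa\|A_j\|_\infty^a\qquad(j\ge2),\label{eq:growth}\\
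\#\cD_j&\ge\kappa\,|\det A_j|\qquad(j\ge1).\label{eq:count}
\end{align}
The first is a hypothesis there; we exclude $j=1$, for which the sum is empty. The second is stated there as a general property of affine systems. We return to it in Section \ref{sec:count}.

\subsection{The Central Result}

\begin{theorem}\label{thm:main}
Let $\rho:\R\to\R$ be arbitrary and let $\cD$ be an affine system with generator $g$. Suppose that there are $L,R\in\N$ and, for all $D,\eta>0$, networks $\Phi_{D,\eta}\in\cNN_{L,R}$ with
\begin{equation}\label{eq:gen}
\|g-\Phi_{D,\eta}\|_{L^2([-D,D]^d)}\le\eta .
\end{equation}
Then the following hold for every $\cC\subset L^2(\Omega)$.
\begin{itemize}
\item[(i)] $\gamma^*_{\cNN}(\cC,\rho)\ge\gamma^*(\cC,\cD)$.
\item[(ii)] For each $0<\gamma<\gamma^{*,\eff}(\cC,\cD)$, the class $\cC$ has a learning map of rate $\gamma$ with $L$ layers. If $\cD$ represents $\cC$ optimally, this covers all $0<\gamma<\gamma^*(\cC)$.
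\end{itemize}
Suppose further that the weights of $\Phi_{D,\eta}$ are bounded by a polynomial in $D$ and $\eta^{-1}$, and that \eqref{eq:growth} and \eqref{eq:count} hold.
\begin{itemize}
\item[(iii)] The networks in (ii) can be taken from $\cNN^{\pi'}_{L,M_\eps}$ for a polynomial $\pi'$ and some $M_\eps\in\cO(\eps^{-1/\gamma})$. Moreover, $\gamma^{*,\eff}_{\cNN}(\cC,\rho)\ge\gamma^{*,\eff}(\cC,\cD)$.
\item[(iv)] If $\rho$ is tame, the learning map can be given grid weights. If, in addition, $\cD$ represents $\cC$ optimally, then $\gamma^{*,\eff}_{\cNN}(\cC,\rho)=\gamma^*(\cC)$.
\end{itemize}
\end{theorem}

\begin{proof}
The letter $C$ denotes constants independent of $i$, $\eta$, $M$, $\eps$, and $f$.

We may assume that each $\Phi_{D,\eta}$ has output node weight $p_L=0$. Indeed, $\rho(t_0)\ne0$ for some $t_0$, since otherwise all networks are constant and \eqref{eq:gen} forces $g=0$. Replace $p_L$ by a new node in layer $L-1$ with weight $t_0$, no incoming edge, and outgoing edge weight $p_L/\rho(t_0)$. This increases $R$ by one and preserves polynomial bounds on the weights.

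For such a network $\Phi$, the function $t\,\Phi(A\cdot-\,y)$ is realized by the substitution
\begin{equation}\label{eq:subst}
(P_1,\ p_1,\ P_L)\ \longmapsto\ (P_1A,\ p_1-P_1y,\ tP_L).
\end{equation}
Zero rows of $P_1$ stay zero, so the number of edges grows by a factor of at most $d$. A sum of such networks is realized by placing them side by side with common input and output nodes. The numbers of edges add, and since $p_L=0$, \emph{summation creates no new nonzero weight}.

\smallskip
{\it Proof of (i).} Let $\varphi_i=g_s^{j,b}$. Since $\varphi_i\neq0$, the set $A_j\Omega-\delta b$ meets the support of $g_s$, so $\|b\|_\infty\le C(1+\|A_j\|_\infty)$. All the sets $A_j\Omega-\delta b-d_k$ therefore lie in $[-D_i,D_i]^d$ with $D_i:=C(1+\|A_j\|_\infty)$. The network
\begin{equation}\label{eq:psi}
\psi_{i,\eta}:=|\det A_j|^{1/2}\sum_{k=1}^rc_k^s\,\Phi_{D_i,\eta}(A_j\cdot-\,\delta b-d_k)
\end{equation}
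has at most $R':=drR$ edges, and a change of variables gives
\begin{equation}\label{eq:atom}
\|\varphi_i-\psi_{i,\eta}\|\le C\eta,\qquad\|\varphi_i\|\le C.
\end{equation}
Thus every $M$-term sum $\sum_{i\in I}c_i\varphi_i$ is the limit, as $\eta\to0$, of the networks $\sum_{i\in I}c_i\psi_{i,\eta}\in\cNN_{L,R'M}$. Given a budget of $N$ edges, take $M=\lfloor N/R'\rfloor$.

\smallskip
{\it Proof of (ii).} There are $\pi$ and $B$ such that, for all large $M$, each $f\in\cC$ is within $CM^{-\gamma}$ of a sum \eqref{eq:effsum}. Put $\eta=M^{-\gamma-1}$, round each $c_i$ toward zero to $\tilde c_i\in\eta\Z$, and set
\[
\Psi_{f,M}:=\sum_{i\in I}\tilde c_i\,\psi_{i,\eta}\in\cNN_{L,R'M}.
\]
By \eqref{eq:atom}, $\|f-\Psi_{f,M}\|\le CM^{-\gamma}+CM\eta\le CM^{-\gamma}$. Every nonzero weight of $\Psi_{f,M}$ is a weight of one of the networks
\[
t\,\psi_{i,\eta},\qquad i\le\pi(M),\quad t\in\eta\Z\cap[-B,B].
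\]
This family does not depend on $f$. By \eqref{eq:size} it has at most $(3R'+1)\,\pi(M)\,(2B/\eta+1)$ nonzero weights in total, which is polynomially bounded in $M$. Hence $\Learn(\eps,f):=\Psi_{f,M}$, with $M=\lceil C\eps^{-1/\gamma}\rceil$ and $C$ large, is a learning map of rate $\gamma$. For $f\notin\cC$ we take the zero network.

\smallskip
{\it Proof of (iii).} If $\varphi_i\in\cD_j$ and $j\ge2$, then \eqref{eq:count} and \eqref{eq:growth} give
\begin{equation}\label{eq:index}
i>\sum_{k<j}\#\cD_k\ge\kappa^2\|A_j\|_\infty^a .
\end{equation}
For $i\le\pi(M)$, the quantity $\|A_j\|_\infty$ is thus polynomially bounded in $M$, trivially so if $j=1$. The same follows for $|\det A_j|$, $\|b\|_\infty$, $D_i$, and the weights of $\Phi_{D_i,\eta}$. By \eqref{eq:subst} and \eqref{eq:psi}, there is an increasing polynomial $\pi'$ with $\Psi_{f,M}\in\cNN^{\pi'}_{L,R'M}$ for all $f\in\cC$ and all large $M$. In particular, the sets $\cNN^{\pi'}_{L,N}$, $N\in\N$, attain the rate $\gamma$.

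\smallskip
{\it Proof of (iv).} Apply Proposition \ref{prop:grid} to these sets, and combine (iii) with Theorem \ref{thm:lower}.
\end{proof}

\begin{remark}
Theorem 5.13 of \cite{BGKP} asserts (i) and, for optimally represented classes and under its further hypotheses, the existence of a map as in (ii) with values in a class denoted $\cNN^\pi_{L,\infty}$. If this class is read as $\bigcup_M\cNN^\pi_{L,M}$, then for $\pi(M)=M$ it contains every network with $L$ layers. The theorem is then contained in (i) and (ii), which do not use \eqref{eq:count}.

The proof in \cite{BGKP} aims at more, namely weights that are polynomially bounded in $\eps^{-1}$ and lie on a grid. It relies on \eqref{eq:count}, and through its Lemma 3.7 on $\rho$ being Lipschitz or having a polynomially bounded derivative. Parts (iii) and (iv) give this stronger conclusion under the same assumptions.
\end{remark}

\section{The Counting Property of Affine Systems}\label{sec:count}

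Inequality \eqref{eq:count} holds whenever the translates of the $g_s$ leave no gaps, that is, whenever the sets $\{g_s\ne0\}+\delta b$ cover almost all of $\R^d$. Indeed, those that correspond to $\cD_j$ then cover almost all of $A_j\Omega$, and comparing Lebesgue measures gives
\[
|\det A_j|\,|\Omega|\le\#\cD_j\cdot\max_s|\{g_s\ne0\}| .
\]
For systems with gaps, \eqref{eq:count} may fail, and it cannot be dropped from parts (iii) and (iv).

\begin{proposition}
Let $\rho(x)=\max\{x,0\}$. There are an affine system $\cD$ that satisfies \eqref{eq:growth} and whose generator is a network, and a compact class $\cC$, such that
\[
\gamma^{*,\eff}(\cC,\cD)=\gamma^*(\cC)=\infty\qquad\text{and}\qquad\gamma^{*,\eff}_{\cNN}(\cC,\rho)\le1 .
\]
\end{proposition}

\begin{proof}
Let $d=r=S=1$, $\Omega=(1,2)$, and $\delta=2$. Let $g_1=g=\rho-2\rho(\cdot-\frac12)+\rho(\cdot-1)$, a hat function on $[0,1]$. Put $n_1=2$ and $n_{k+1}=2^{n_k}$. Set $A_j=j$ if $j$ is one of the $n_k$, and $A_j=1$ otherwise. Since $1\le A_j\le j$, condition \eqref{eq:growth} holds with $a=1$ and $\kappa=1/2$. The eigenvalue condition of \cite{BGKP}, which here reads $|A_j|\ge1$, holds as well.

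If $A_j=1$, then $\cD_j$ is empty. The family $\cD_{n_k}$ has $n_k/2$ elements, each of norm $\lambda:=\|g\|_{L^2(\R)}$ and supported in an interval of length $1/n_k$. Let
\[
\cC=\{0\}\cup\{\varphi_i/i:\ i\in\N\}.
\]
This compact class is covered by $\cO(\eps^{-1})$ balls of radius $\eps$, so $\gamma^*(\cC)=\infty$. For every $m\in\N$, the sums \eqref{eq:effsum} with $\pi(M)=M^m$ and $B=1$ leave an error of at most $\lambda M^{-m}$, so $\gamma^{*,\eff}(\cC,\cD)=\infty$.

Now fix $L$ and $\pi$. By Lemma \ref{lem:tame}, there is a polynomial $q$ such that $|\Phi|\le q(M)$ on $\Omega$ for all $\Phi\in\cNN^\pi_{L,M}$. Take $M=n_k$ and let $\varphi_i$ be the first element of $\cD_{n_{k+1}}$. Then $i=1+\frac12(n_1+\dots+n_k)\le M$, and the support of $\varphi_i$ has length $2^{-M}$. Restricting to this support, we obtain
\[
\|\varphi_i/i-\Phi\|\ge\lambda M^{-1}-q(M)\,2^{-M/2}\qquad\text{for all }\Phi\in\cNN^\pi_{L,M}.
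\]
Letting $k\to\infty$ shows that no rate above $1$ is attained.
\end{proof}

\end{document}
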